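# Converse stochastic separation theorems: which distribution is the most Fisher separable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic separation theorems guarantee that exponentially many random points can be separated from each other by Fisher's discriminant with threshold $\alpha$. The guaranteed number depends on the distribution, and we ask which distribution makes it largest. Among centered log-concave distributions the answer is the uniform distribution in a ball, up to an absolute constant factor, in every dimension $n$ and for every $\alpha\in(0,1]$. This holds both for the probability of an inseparable pair and for the sample size at which separability is actually lost. Moving the center of the discriminant increases this size by at most a factor of order $\sqrt n$. Product distributions behave differently. For $\alpha=1$ and centered i.i.d. attributes, the probability of an inseparable pair cannot decay at a faster exponential rate than $2^{-n}$. For an arbitrary center, the optimal base is $3/7$.

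**Keywords:** blessing of dimensionality, Fisher discriminant, log-concave distribution, product distribution, spherical code

## 1. Introduction: how large can the blessing of dimensionality be?

In high dimension, a point $x$ of a large random dataset can often be cut off from all other points by a hyperplane orthogonal to $x$. This phenomenon underlies one-shot correction of errors of artificial intelligence systems (Gorban and Tyukin, 2017; Gorban et al., 2018).

Grechuk, Gorban and Tyukin (2021), cited below as GGT, estimated how many points can be separated in this way. For threshold $\alpha=1$ their bounds grow as $e^{bn}$, where $b\approx0.131$ for the spherically invariant exponential distribution, $0.173$ for the normal distribution, $0.233$ for the cube and $0.347$ for the ball. For the ball they also found that the formula for $b$ changes at $\alpha=1/\sqrt2$.

Their theorems for classes of distributions protect against the worst member of a class. We ask about the best member.

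1. Is there a log-concave distribution that is substantially more separable than the ball, at least for some thresholds?
2. GGT control the expected number of inseparable pairs. Can a distribution beat the ball because this expectation comes from rare samples?
3. Can one gain by moving the center of the discriminant, or by using independent attributes?

Sections 2 and 3 give definitions and review earlier work. Section 4 treats separation of one point. Section 5 answers the first two questions in the negative and bounds the effect of the center. Section 6 finds the optimal exponents for product distributions. Sections 7 and 8 summarize and discuss the results.

## 2. Fisher separability and the uniform distribution in a ball

**Definition 1.** Let $\alpha\in(0,1]$ and $c\in\mathbb R^n$. An ordered pair of points $x,y$ is *$(\alpha,c)$-inseparable* if
$$(x-c,y-c)\ge\alpha\|x-c\|^2 .$$
A sample point $x$ is *separable* if this holds for no other sample point $y$. The sample is *$(\alpha,c)$-Fisher separable* if all its points are separable.

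For a distribution $\mu$, let $f_\mu(\alpha,c)$ be the probability that two independent points form an inseparable pair. We call $\mu$ log-concave if it has a log-concave density, and centered if its mean is $0$. The covariance matrix is arbitrary, so our results for this class hold after any fixed invertible linear preprocessing. We write $s_\pm=\max(\pm s,0)$.

Let $z$ be uniform in the unit ball, and let
$$Q(t)=\mathbb P[z_1\ge t]=\omega_n\int_t^1(1-r^2)^{\frac{n-1}2}dr,\qquad \omega_n=\frac{\Gamma(\frac n2+1)}{\sqrt\pi\,\Gamma(\frac{n+1}2)}\le\sqrt{\frac{n+1}{2\pi}} .$$
For the ball and $c=0$, the probability of an inseparable pair is
$$p=p(n,\alpha)=\mathbb E\,Q(\alpha\|z\|)=\int_0^1Q(\alpha r)\,nr^{n-1}dr .$$
By the union bound, $M\le\sqrt{\delta/p}$ points in the ball are Fisher separable with probability at least $1-\delta$. For fixed $\alpha$, Proposition 7 of GGT gives, up to factors depending on $\alpha$,
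$$p\asymp n^{-1/2}(1-\alpha^2)^{n/2}\quad(\alpha<1/\sqrt2),\qquad p\asymp(2\alpha)^{-n}\quad(\alpha>1/\sqrt2).\tag{1}$$

The substitution $r^2=t^2+(1-t^2)w$ gives
$$Q(t)=(1-t^2)^{\frac{n+1}2}h(t),\qquad h(t)=\frac{\omega_n}2\int_0^1\frac{(1-w)^{(n-1)/2}}{\sqrt{w+t^2(1-w)}}\,dw .$$
Consequently,
$$h(t)\text{ decreases},\qquad th(t)\text{ increases},\qquad h(0)=\tfrac12,\qquad h(1)\le(2\pi n)^{-1/2}.\tag{2}$$

## 3. Analysis of known converse results

Bárány and Füredi (1988) showed that random points in a ball cease to be in convex position when their number exceeds $2^{n/2}$ by a polynomial factor. For general log-concave distributions, Brazitikos, Giannopoulos and Pafis (2024, Theorem 1.3) proved that the expected half-space depth is at least $e^{-Cn}$. This implies $f_\mu\ge e^{-Cn}$, with an unspecified constant in the exponent and no dependence on $\alpha$. Pafis (2026) obtained a sharp comparison between depth and the Cramér transform for convex bodies. Grechuk et al. (2026) characterized, in terms of depth, the families for which exponentially many points are linearly separable. These results do not identify the largest Fisher exponent.

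Lower bounds for tails of linear functionals are known as super-Gaussian estimates (Paouris, 2012; Klartag, 2017). Klartag's theorem applies to every distribution with a density. It provides a direction in which the tail at $s$ times the median absolute value is at least $\kappa e^{-Cs^2}$, for $s\le\kappa\sqrt n$. Our problem prescribes the direction, which is that of a data point, and requires the exact exponent over the whole range of thresholds.

We use the following published facts.

* **(F1)** Marginals of a log-concave distribution, and its normalized restrictions to convex sets, are log-concave. A real log-concave variable $\xi$ has finite moments, and $v\mapsto\mathbb P[\xi\ge v]$ is continuous and log-concave (Prékopa, 1973).
* **(F2)** Such a variable satisfies $\mathbb P[\xi\ge\mathbb E\xi]\ge1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007).
* **(F3)** If $x$ has a log-concave density $\rho$ in $\mathbb R^n$, then $\operatorname{Var}\log\rho(x)\le n$ (see Fradelizi, Madiman and Wang, 2016).
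* **(F4)** For any i.i.d. real variables $\xi_i$, we have $\lim_n\mathbb P[\xi_1+\dots+\xi_n\ge0]^{1/n}=\inf_{\lambda\ge0}\mathbb Ee^{\lambda\xi_1}$. This is Cramér's theorem, which needs no moment assumptions (Cerf and Petit, 2011).

## 4. A converse theorem for separation of one point

The first theorem says that the discriminant of a typical point cuts off at least a constant multiple of the mass of the corresponding cap of the ball.

**Theorem 1.** *Let $\mu$ be log-concave in $\mathbb R^n$, $c\in\mathbb R^n$, $t\in(0,1)$, and $G(x)=\mu\{y:(x-c,y-c)\ge t\|x-c\|^2\}$. Then, for every $u>0$,*
$$\mu\{x:G(x)<u\}\le\frac{30\,u}{Q(t)} .$$

For fixed $t$ this is optimal up to a constant. Indeed, in the ball more than half of the mass lies in $\|x\|\ge1-1/n$, and there $G(x)=Q(t\|x\|)\le C(t)Q(t)$ by (2).

**Corollary 1.** *Let $\alpha<1$. In an i.i.d. log-concave sample of any size $M\ge2$, and for any center, the expected number of separable points is at most $30/Q(\alpha)$.*

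*Proof.* With $t=\alpha$, this number is
$$M\,\mathbb E(1-G)^{M-1}=M(M-1)\int_0^1\mu\{G<u\}(1-u)^{M-2}du\le 30/Q(\alpha).\qquad\square$$

Log-concavity cannot be dropped from Theorem 1. For fixed $t$, the number $1/Q(t)$ has the order of the classical covering bound for spherical codes. Jenssen, Joos and Perkins (2018) found codes that are larger by a factor of order $n$, and the uniform distribution on such a code violates the conclusion.

To prove Theorem 1, we compare moments of $(x,y)$ with those for the sphere, and then recover the tail from the sum of reciprocal moments. For $i\ge1$ put
$$m_i=\prod_{j=0}^{i-1}\frac{2j+1}{n+2j},\qquad r_i=m_i^{1/(2i)},\qquad\beta_i=\frac{23}{54}\,m_ir_i .$$
Here $m_i$ is the moment of order $2i$ of a coordinate of a uniform unit vector. We start with a one-sided version of the inequality of Sidelnikov (1974); see also Welch (1974).

**Proposition 1.** *Any i.i.d. random unit vectors $u,v$ in $\mathbb R^n$ satisfy $\mathbb E(u,v)_+^{2i+1}\ge\beta_i$ for $i\ge1$.*

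*Proof.* We have $\mathbb E(u,v)^k=\|\mathbb Eu^{\otimes k}\|^2\ge0$. Averaging this tensor over the orthogonal group does not increase its norm. This gives Sidelnikov's inequality $\mathbb E(u,v)^{2i}\ge m_i$. For real $s$,
$$s^{2i}+s^{2i+1}-2s_+^{2i+1}=|s|^{2i}(1-|s|)\le\tfrac4{27}.$$
Substitute $s=(u,v)/r_i$ and take expectations. $\square$

**Proposition 2.** *For $t\in(0,1)$, we have $\sum_{i\ge1}t^{2i+1}/\beta_i\le2.2/Q(t)$.*

*Proof.* Let $d_i=\binom{n/2+i-1}{i}$. Then $d_im_i=\binom{2i}i4^{-i}\ge1/(2\sqrt i)$. By concavity of the logarithm, $\prod_{j<i}(2j+1)\ge(2i/e)^i$ and $\prod_{j<i}(n+2j)\le(n+i)^i$. Hence $r_i^2\ge 2i/(e(n+i))$, and
$$\frac1{m_ir_i}\le d_i\sqrt{2e(n+i)} .$$
The numbers $(1-t^2)^{n/2}d_it^{2i}$, $i\ge0$, form a negative binomial distribution with mean $nt^2/(2(1-t^2))$. By Jensen's inequality,
$$\sum_{i\ge1}\frac{t^{2i+1}}{m_ir_i}\le\frac{t\sqrt{2en}}{(1-t^2)^{(n+1)/2}}=\frac{th(t)\sqrt{2en}}{Q(t)}\le\frac{\sqrt{e/\pi}}{Q(t)},$$
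where the last step uses (2). Finally, $\frac{54}{23}\sqrt{e/\pi}<2.2$. $\square$

**Proposition 3.** *Let $\mu$ be log-concave and $G_0(x)=\mu\{y:(x,y)\ge0\}$. Then $\mu\{G_0<u\}\le eu$ for $u>0$.*

*Proof.* Suppose that $A=\{G_0<u\}$ has measure $a>eu$, and let $m=a^{-1}\int_Ay\,d\mu$. The average of $(x,m)$ over $A$ is $\|m\|^2$, so some nonzero $x\in A$ has $(x,m)\ge0$.

Let $S(v)=\mu\{y:(x,y)\ge v\}$. By (F1), $\log S$ is concave, and $S((x,y))$ is uniform on $[0,1]$ when $y\sim\mu$. Therefore
$$\log S(0)\ge\log S((x,m))\ge\frac1a\int_A\log S((x,y))\,d\mu(y)\ge\frac1a\int_0^a\log w\,dw=\log\frac ae .$$
Thus $G_0(x)>u$, a contradiction. $\square$

**Proof of Theorem 1.** Translate so that $c=0$. For fixed $x\ne0$ and $y\sim\mu$, put
$$Z=\frac{(x,y)}{t\|x\|^2},\qquad L_i(x)=\mathbb E_yZ_+^{2i+1},\qquad R(x)=\sum_{i\ge1}\frac1{L_i(x)},$$
with the convention $1/0=\infty$. We claim that
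$$\frac1{4G(x)}\le\frac1{G_0(x)}+R(x).\tag{3}$$
This is trivial if $G(x)=1$. If $G(x)=0$, then all $L_i(x)\le1$ and $R(x)=\infty$.

Otherwise, a supporting line of the concave function $\log\mathbb P[Z\ge v]$ at $v=1$ gives $\ell>0$ such that $\mathbb P[Z\ge v]\le Ge^{-\ell(v-1)}$ for all $v$. Hence
$$G_0\le Ge^\ell,\qquad L_i\le Ge^\ell\,\frac{(2i+1)!}{\ell^{2i+1}}.$$
It follows that
$$G\Big(\frac1{G_0}+R\Big)\ge e^{-\ell}(1+\sinh\ell-\ell)=\tfrac12-\tfrac12e^{-2\ell}-(\ell-1)e^{-\ell}.$$
This is at least $1/e$ for $\ell\le1$, and at least $\frac12-\frac32e^{-2}>\frac14$ for $\ell\ge1$. So (3) holds.

Next we bound $\mathbb ER$ by weighting each point with its reciprocal moment. This device is familiar from the Caro–Wei bound for graphs and from maximum diversity problems (Leinster and Meckes, 2016).

Fix $k=2i+1$ and $N>0$. Let $w=\min(1/L_i,N)$ and $W=\mathbb Ew(x)>0$. Apply Proposition 1 to the direction of a point with distribution $w\mu/W$. Together with the Cauchy–Schwarz inequality and the symmetry between $x$ and $y$, this gives
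$$\beta_iW^2\le\mathbb E\,\frac{w(x)w(y)(x,y)_+^k}{\|x\|^k\|y\|^k}\le\mathbb E\,\frac{w(x)^2(x,y)_+^k}{\|x\|^{2k}}=t^k\,\mathbb E[w^2L_i]\le t^kW .$$
Letting $N\to\infty$, we obtain $\mathbb E[1/L_i]\le t^k/\beta_i$. By Proposition 2, $\mathbb ER\le2.2/Q(t)$.

If $G(x)<u$, then (3) forces $G_0(x)<8u$ or $R(x)>1/(8u)$. By Proposition 3, Markov's inequality and $Q\le1/2$, this has probability at most
$$8eu+\frac{17.6\,u}{Q(t)}\le\frac{30\,u}{Q(t)}.\qquad\square$$

Applying Theorem 1 to the normalized restriction of $\mu$ to a convex set $C$ of positive measure gives the form needed below:
$$\mu\big\{x\in C:\ \mu\{y\in C:(x,y)\ge t\|x\|^2\}<u\big\}\le\frac{30\,u}{Q(t)} .\tag{4}$$

## 5. Converse theorems for separation of all points

In the following statements, $\kappa>0$ is an absolute constant, and $n\ge1$ and $\alpha\in(0,1]$ are arbitrary.

**Theorem 2.** *For every centered log-concave distribution $\mu$ in $\mathbb R^n$,*
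$$f_\mu(\alpha,0)\ge\frac{p(n,\alpha)}{960}.$$
*Moreover, $M$ i.i.d. points from $\mu$ are $(\alpha,0)$-Fisher separable with probability at most*
$$3\exp\big(-\kappa M\sqrt{p(n,\alpha)}\big).$$

**Theorem 3.** *For every log-concave $\mu$ and every center $c$, we have $f_\mu(\alpha,c)\ge\kappa p/n$, and $M$ i.i.d. points are $(\alpha,c)$-Fisher separable with probability at most $3\exp(-\kappa M\sqrt{p/n})$. If $\mu$ is uniform in a convex body, both statements hold with $p$ in place of $p/n$.*

Theorem 2 and the union bound for the ball determine the largest possible sample size.

**Corollary 2.** *Let $\delta\in(0,1)$. Let $M^*$ be the largest $M$ such that $M$ i.i.d. points from some centered log-concave distribution in $\mathbb R^n$ are $(\alpha,0)$-Fisher separable with probability at least $1-\delta$. Then*
$$\Big\lfloor\sqrt{\delta/p}\Big\rfloor\le M^*\le\frac1{\kappa\sqrt p}\log\frac3{1-\delta}.$$

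By (1), for fixed $\alpha$ and $\delta$,
$$M^*\asymp n^{1/4}(1-\alpha^2)^{-n/4}\quad(\alpha<1/\sqrt2),\qquad M^*\asymp(2\alpha)^{n/2}\quad(\alpha>1/\sqrt2).$$

**Example 1.** Let $n=100$ and $\alpha=0.6$. By Table 7 of GGT, the expected number of inseparable pairs among $19{,}000$ points in the ball is below $0.01$. Here $p\ge Q(0.6)>10^{-11}$. By Theorem 2, no centered log-concave distribution achieves the same with $10^6$ points.

**Example 2.** The number $960$ cannot be replaced by $1$. For $n=1$ and $\alpha=1/2$ we have $p=3/8$, while the density $e^{-|x|}/2$ gives $f_\mu=1/3$.

### 5.1. A general principle

We first show that a fixed share of $p$ comes from points that cut off mass at most $\sqrt p$. With $z$ uniform in the ball, let
$$D=Q(\alpha\|z\|)\,\mathbf 1\{\alpha\|z\|<0.8\}.$$

**Proposition 4.** *There is an absolute constant $\kappa_0\in(0,1]$ such that $\mathbb E\min(D,\sqrt p)\ge\kappa_0p$.*

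*Proof.* For $n<20$, use $\min(D,\sqrt p)\ge pD$ and $\mathbb ED\ge2^{-n}Q(1/2)$. Now let $n\ge20$.

Suppose $\alpha\le2/3$. For $0<r<1$,
$$\frac{1-\alpha^2r^2}{1-\alpha^2}\le1+0.8(1-r^2)\le r^{-1.6}.$$
By (2), $Q(\alpha r)\le Q(\alpha)r^{-1-0.8(n+1)}$. Hence $p\le Q(\alpha)\,n/(0.2n-1.8)\le10Q(\alpha)$. Since $D\ge Q(\alpha)$, the claim follows.

Suppose $\alpha>2/3$, and put $\xi_0=\alpha^2/(1+\alpha^2)\in(0.3,0.5]$. If $\xi_0\le t^2\le\alpha^2$, then $Q(t)\le(1-t^2)^{n/2}\le(t/\alpha)^n$, so
$$Q(t)^2\le Q(t)(t/\alpha)^n\le p .$$
In the variable $\xi=\alpha^2r^2$,
$$p=\frac n{2\alpha^n}\int_0^{\alpha^2}B(\xi)g(\xi)\,d\xi,\qquad B=\big(\xi(1-\xi)\big)^{\frac{n-3}2},\qquad g=(1-\xi)^2\sqrt\xi\,h(\sqrt\xi).$$
Thus $\mathbb E\min(D,\sqrt p)$ is at least the contribution to $p$ of the interval $J=[\xi_0,\min(\alpha^2,0.64))$.

This interval contains $[\xi_0,\xi_0+0.1]$. If $\alpha>0.8$, it also contains $[0.5,0.6]$. By (2), $g\le h(1)$ everywhere and $g\ge h(1)/12$ on $[0.3,0.6]$. Since $B$ is unimodal and symmetric about $1/2$,
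$$\int_0^{\xi_0}B\le5\int_{\xi_0}^{\xi_0+0.1}B,\qquad\int_{0.64}^1B\le4\int_{0.5}^{0.6}B .$$
So $J$ contributes at least $p/(1+60+48)$. $\square$

For a convex set $C$, define
$$G_C(x)=\mu\{y\in C:(x-c,y-c)\ge\alpha\|x-c\|^2\}.$$
The next proposition uses the fact that the region left uncut by any collection of discriminants is convex.

**Proposition 5.** *Let $a\in(0,1]$. Suppose that every convex $C$ with $\mu(C)\ge0.99$ satisfies*
$$\mu\{G_C\ge aQ(t)\}\ge a(t/\alpha)^n\qquad\text{for }0<t<\min(\alpha,0.8).\tag{5}$$
*Put $\eta=\kappa_0a^2$. Then $f_\mu(\alpha,c)\ge\eta p$, and $M$ i.i.d. points are $(\alpha,c)$-Fisher separable with probability at most $3\exp(-\eta M\sqrt p/200)$.*

*Proof.* Condition (5) implies $\mu\{G_C\ge ad\}\ge a\,\mathbb P[D\ge d]$ for all $d>0$. Write $\theta=\sqrt p$ and integrate over $d\in(0,\theta)$. Proposition 4 gives
$$\mathbb E\min(G_C,\theta)\ge\eta\theta^2 .\tag{6}$$
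With $C=\mathbb R^n$, this is the first assertion.

Let $N=\lfloor M/2\rfloor$. We may assume $N\theta\ge1$, since otherwise the asserted bound exceeds $1$. Let $C_0=\mathbb R^n$ and
$$C_j=\{y:(x_i-c,y-c)<\alpha\|x_i-c\|^2\text{ for all }i\le j\}.$$
These sets are convex, and $\mu(C_{j-1})-\mu(C_j)=G_{C_{j-1}}(x_j)$.

Put $Y_j=\min(G_{C_{j-1}}(x_j)/\theta,1)$ if $\mu(C_{j-1})\ge0.99$, and $Y_j=1$ otherwise. By (6), the conditional mean of $Y_j$ given the earlier points is at least $\eta\theta$. Since $e^{-s}\le1-s/2$ on $[0,1]$,
$$\mathbb E\exp\Big(-\sum_{j\le N}Y_j\Big)\le e^{-N\eta\theta/2}.$$
Outside an event of probability at most $e^{-N\eta\theta/4}$, we therefore have $\sum_{j\le N}Y_j\ge N\eta\theta/4$. In that case
$$1-\mu(C_N)\ge\min(0.01,\,N\eta\theta^2/4)\ge\eta\theta/100 .$$
Separability requires $x_{N+1},\dots,x_{2N}\in C_N$. Its probability is thus at most $2e^{-N\eta\theta/100}\le3e^{-M\eta\theta/200}$. $\square$

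### 5.2. Centered distributions

We verify (5) by contracting the good points of Theorem 1 towards the mean.

**Proposition 6.** *Let $\mu$ be centered and log-concave. For every Borel set $A$ and $s\in(0,1]$,*
$$\mu(sA)\ge s^n\big(1/e-\mu(\mathbb R^n\setminus A)\big).$$

*Proof.* The density satisfies $\rho(sx)\ge\min(\rho(x),\rho(0))$. So it suffices to show $\int\min(\rho,\rho(0))\ge1/e$. Let
$$U=-\log\rho(x)+\xi,\tag{7}$$
where $x\sim\mu$ and $\xi$ is an independent standard exponential variable. The pair $x,U$ has joint density $e^{-u}\mathbf 1\{\rho(x)\ge e^{-u}\}$, which is log-concave. By (F1), $U$ is log-concave. Jensen's inequality gives $-\log\rho(0)\le\mathbb EU$. Hence, by (F2),
$$\int\min(\rho,\rho(0))=\mathbb P[U\ge-\log\rho(0)]\ge1/e .\qquad\square$$

**Proof of Theorem 2.** Let $C$ be convex with $\mu(C)\ge0.99$. Let $0<t<\alpha$, $s=t/\alpha$, and
$$A=\big\{x\in C:\ \mu\{y\in C:(x,y)\ge t\|x\|^2\}\ge Q(t)/160\big\}.$$
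By (4), $\mu(\mathbb R^n\setminus A)\le0.01+3/16$. The inequality $(x,y)\ge t\|x\|^2$ is equivalent to $(sx,y)\ge\alpha\|sx\|^2$, so $G_C\ge Q(t)/160$ on $sA$. Proposition 6 yields
$$\mu\{G_C\ge Q(t)/160\}\ge\tfrac16(t/\alpha)^n .$$
Thus (5) holds with $a=1/160$, which proves the second assertion.

For $C=\mathbb R^n$, the same inequality gives $\mu\{160\,G_C\ge d\}\ge\frac16\mathbb P[Q(\alpha\|z\|)\ge d]$ for all $d>0$. Integration in $d$ gives $160f_\mu\ge p/6$. $\square$

### 5.3. An arbitrary center

**Proof of Theorem 3.** First let $\mu$ be uniform in a convex body $K$. Place the origin at the point of $K$ nearest to $c$. Then $\zeta(x)=-(c,x)$ is non-negative on $K$.

There is $b\ge0$ such that $\Sigma=\{x\in K:b\le\zeta(x)\le5b/4\}$ has measure at least $1/60$. If $c=0$, take $b=0$. Otherwise, (F2) and Markov's inequality give
$$\mathbb P[\mathbb E\zeta\le\zeta<4\mathbb E\zeta]\ge1/e-1/4>7/60,$$
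and seven such slabs cover this event because $(5/4)^7>4$.

Let $C$ be convex with $\mu(C)\ge0.99$, so that $\mu(C\cap\Sigma)\ge1/150$. Let $0<t<\min(\alpha,0.8)$ and $s=t/\alpha$. By (4), the set
$$A=\big\{x\in C\cap\Sigma:\ \mu\{y\in C\cap\Sigma:(x,y)\ge t\|x\|^2\}\ge Q(t)/9000\big\}$$
has measure at least $1/300$. Since $sA\subset K$, we get $\mu(sA)\ge s^n/300$. Furthermore,
$$(sx-c,y-c)-\alpha\|sx-c\|^2=s\big[(x,y)-t\|x\|^2\big]+\big[\zeta(y)-(2\alpha-1)s\,\zeta(x)\big]+(1-\alpha)\|c\|^2 .$$
For $x,y\in\Sigma$ the second bracket is non-negative, because $(2\alpha-1)s\le t<4/5$. Hence $G_C\ge Q(t)/9000$ on $sA$. So (5) holds with $a=1/9000$, and Proposition 5 proves the statement for convex bodies.

Now let $\mu$ be any log-concave distribution. The variable $U$ in (7) has density $e^{-u}\operatorname{vol}\{\rho\ge e^{-u}\}$, and its variance is at most $n+1$ by (F3). A density with variance $\sigma^2$ has supremum at least $1/(\sqrt{12}\,\sigma)$. Therefore, for some level set $K$ of $\rho$,
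$$\mu\ge\tau\mu_K,\qquad\tau=\frac1{5\sqrt n},$$
where $\mu_K$ is uniform in $K$. In particular, $f_\mu\ge\tau^2f_{\mu_K}$.

A sample from $\mu$ can be generated so that it contains an i.i.d. sample from $\mu_K$ of binomial size $M'$, with parameters $M$ and $\tau$. If the whole sample is separable, so is this subsample. By the first part, this has probability at most $3\,\mathbb Ee^{-\lambda M'}\le3e^{-\lambda\tau M/2}$, where $\lambda\le1$ is an absolute constant times $\sqrt p$. $\square$

## 6. Optimal exponents for product distributions

Let the attributes be i.i.d. with an arbitrary distribution $\nu$ on $\mathbb R$. Take $\alpha=1$ and the center $(c,\dots,c)$, and let $f_n$ be the probability of an inseparable pair in dimension $n$. GGT (Corollary 13) express the exponent of $f_n$ in terms of $\nu$. They also observe that $f_n=2^{-n}$ for the vertices of a cube, which matches the exponent of the ball. Here we optimize over $\nu$.

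**Theorem 4.** *For every $\nu$ and $c$,*
$$\lim_{n\to\infty}f_n^{1/n}\ge\frac37 .$$
*If $c$ is the mean of $\nu$, the limit is at least $1/2$. Neither constant can be increased.*

**Example 3.** Let $c=0$, and let i.i.d. variables $X,Y$ take the values $K^{-2}$, $K$, $-K^3$ with probabilities $2/7$, $2/7$, $3/7$. By Markov's inequality, $f_n\le(\mathbb Ee^{XY-X^2})^n$.

The function $e^{xy-x^2}$ equals $1$ when $x=y$. As $K\to\infty$, it tends to $1$ for $x=K^{-2}$, $y=K$, and to $0$ for the other five pairs. Hence
$$\mathbb Ee^{XY-X^2}\to\frac{4+4+9+4}{49}=\frac37 .$$
Already for $K=10$ we get $f_n\le0.44^n$. By the union bound and Theorem 3, these three-valued attributes allow exponentially larger separable samples than any log-concave distribution with any center.

The lower bounds follow from two pointwise inequalities. For $x\ge0$, put
$$w(x)=(1-x^2)_+,\qquad v(x)=w(x)(1-x^2/2).$$

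**Proposition 7.** *For all $x,y\ge0$,*
$$e^{xy-x^2}+e^{xy-y^2}\ge2-w(x)-w(y)+2w(x)w(y)+xy\big(v(x)+v(y)\big),\tag{8}$$
$$e^{-xy-x^2}\ge w(x)-xy\,v(x).\tag{9}$$

*Proof.* Inequality (9) is trivial for $x\ge1$. For $s=x^2<1$, a tangent line of the exponential function gives
$$e^{-xy}\ge(1-s)\big(1-\log(1-s)-xy\big).$$
Multiply by $e^{-s}$, and use $e^{-s}\le1-s/2$ and $1-\log(1-s)\ge e^s$. The latter follows by comparing power series. This proves (9).

In (8), assume $x\le y$. There are three cases.

*Case $y\le1$.* The left side is at least $2-(x-y)^2$. Since $v\le w$, the right side is at most $2-(1+xy)(x-y)^2$.

*Case $x\ge1$.* The right side is $2$. Convexity of $s\mapsto\exp(-e^s)$ on $[0,\infty)$ gives $e^{-x^2}+e^{-y^2}\ge2e^{-xy}$, as required.

*Case $x<1<y$.* Apply $e^s\ge1+s+s^2/2$ with $s=x(y-x)\ge0$. It then suffices to prove
$$e^{xy-y^2}\ge x^2(1-q),\qquad q=\frac{x^2+y^2+xy(1-x^2)}2-1 .$$
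We may assume $x>0$ and $q<1$, which implies $y<2$. Take logarithms and use $\log(1-q)\le-q-q_+^2/2$. It remains to show
$$(y-x)^2\le2(x^2-1-2\log x)+xy(1-x^2)+q_+^2 .\tag{10}$$
Write $x=1-a$ and $y=1+b$, with $a,b\in(0,1)$. The first term on the right is at least $4a^2$, which settles the case $b\le a$. If $b>a$, then
$$q=b+\frac{b^2}2-\frac{(1-x^2)(1-xy)}2\ge b+\frac{b^2}2-a^2\ge b-\frac{a^2}2>0 .$$
So $q^2\ge b^2-a^2b$. The right side of (10) then exceeds the left side by at least
$$a\big[2+a^2-ab(4-a)\big]\ge2a(1-a)^2\ge0 .\qquad\square$$

**Proof of Theorem 4.** Translate so that $c=0$. The parameter $\lambda>0$ in (F4) can be absorbed by multiplying the attributes by $\sqrt\lambda$. Thus it suffices to bound $F=\mathbb Ee^{XY-X^2}$ from below for arbitrary i.i.d. $X,Y$. If $\mathbb E|X|=\infty$, then $F=\infty$. Otherwise, after a change of sign, we may assume $\mathbb EX\ge0$.

Let $a=\mathbb P[X\ge0]$ and $b=1-a$. Split $F=F_++F_-$ according to whether $X\ge0$ or $X<0$. Put
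$$W=\mathbb E[w(X);X\ge0]\ge0,\qquad V=\mathbb E[Xv(X);X\ge0]\ge0.$$
Integrating (8) and (9), we obtain
$$\mathbb E[e^{XY-X^2};\,X,Y\ge0]\ge a^2-aW+W^2+V\,\mathbb EX_+\ge\tfrac34a^2,\tag{11}$$
$$\mathbb E[e^{XY-X^2};\,X\ge0>Y]\ge bW-V\,\mathbb EX_- .$$
Since $\mathbb EX_+\ge\mathbb EX_-$, addition gives
$$F_+\ge a^2-(a-b)W+W^2\ge a^2-(a-\tfrac12)_+^2\ge a-\tfrac14 .\tag{12}$$
The mirror image of (11) gives $F_-\ge\frac34b^2$. If $a\le1/2$, it follows that $F\ge a^2+\frac34b^2\ge\frac37$. If $a>1/2$, then $F\ge\frac34-b+\frac34b^2\ge\frac7{16}>\frac37$.

If $\mathbb EX=0$, the mirror image of (12) also holds. Then $F\ge(a-\frac14)+(b-\frac14)=\frac12$.

Example 3 and the uniform distribution on $\{-1,1\}$ show that the two constants are optimal. $\square$

## 7. Summary: a short guide to the results

The table lists lower bounds for the probability of an inseparable pair.

| Distributions | Center | Threshold | Lower bound | Matched by |
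|---|---|---|---|---|
| Log-concave | mean | any | $p/960$ | ball, up to a constant |
| Uniform in a convex body | any | any | $\kappa p$ | ball, up to a constant |
| Log-concave | any | any | $\kappa p/n$ | ball, up to a factor $O(n)$ |
| I.i.d. attributes | mean | $1$ | $(1/2)^{n+o(n)}$ | vertices of a cube |
| I.i.d. attributes | any | $1$ | $(3/7)^{n+o(n)}$ | Example 3, as $K\to\infty$ |

In the first three rows, separability is lost with high probability once $M^2$ times the listed bound is large. Theorem 1 and Corollary 1 give the corresponding limit for separation of individual points.

## 8. Conclusion: what are converse estimates for?

Direct separation theorems say when a Fisher corrector works. The converse theorems say how much can be gained by changing the representation of the data. As long as the features remain log-concave and centered, the bounds of GGT for the ball can be improved by at most a constant factor. The change of regime at $\alpha=1/\sqrt2$ is therefore a property of the optimum over this whole class. An exponential gain requires more dimensions or a departure from log-concavity. Example 3 shows that three values per attribute and a displaced center already suffice.

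We do not know whether the factor $n$ in Theorem 3 can be removed. The best constant in Theorem 2, and the best product distribution for $\alpha<1$, are also left open.
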